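\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[USenglish]{babel}

\newtheorem{atheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{adefinition}{Definition}
\newtheorem{aexample}{Example}

\begin{document}

\title{\textbf{Top Trading Cycles and Limited Farsightedness:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-to-one priority-based matching problems with strict preferences and priorities, where agents move one at a time and look $k$ moves ahead. Atay, Mauleon and Vannetelbosch showed that the Top Trading Cycles (TTC) matching forms, on its own, a horizon-$k$ vNM stable set if $k\geq 3\gamma-1$, where $\gamma$ is the largest number of agents in a TTC cycle. We give a short, self-contained proof in which the agents of a cycle move in the reverse order of that cycle. The same proof shows that $k\geq\gamma+2$ is enough, and that $k\geq 1$ is enough if $\gamma=1$. For each $\gamma\geq 2$, there is a problem in which no horizon below $\gamma+2$ works.
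\end{abstract}

\section{Introduction}\label{S1}

When indivisible objects are allocated according to priorities, an agent may claim any object held by someone ranked below her. Whether she wants to do so depends on how far she looks ahead. A myopic agent claims an object only if she prefers it to what she has. An agent who foresees a few reactions may also claim an object she dislikes, because displacing its holder sets off moves that end in her favor.

This matters for the comparison of the two standard mechanisms. With myopic agents, the Deferred Acceptance mechanism of Gale and Shapley (1962) is stable but can be inefficient. The Top Trading Cycles (TTC) mechanism is efficient but can be unstable.\footnote{Shapley and Scarf (1974) attribute the algorithm to David Gale. The version with priorities is due to Abdulkadiro\u{g}lu and S\"onmez (2003).} Atay, Mauleon and Vannetelbosch (2022a), henceforth AMV, introduce the horizon-$k$ vNM stable set to model agents who foresee $k$ moves. They consider one-to-one problems with strict preferences and priorities, as we do throughout. Their main theorem says that the TTC matching alone forms such a set if $k\geq 3\gamma-1$, where $\gamma$ is the largest number of agents in a TTC cycle. In their Section 6.1 they also obtain the bound $2\gamma+1$.\footnote{The journal version is Atay, Mauleon and Vannetelbosch (2025), whose abstract still gives a bound of three times the size of the largest cycle. We have not seen its full text. All our comparisons refer to the 2022 version, which contains the only earlier proofs known to us.}

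Is there a simple reason for this theorem, and what horizon does it really require? We answer both questions with one choice: the agents of a cycle move in the reverse order of the cycle, starting with someone who lacks her TTC match. We go around the cycle twice. The first time, each agent takes the object that points to her. This is the object that the next agent wants, so the next agent has a strict reason to move. The last agent then releases her object. The second time, each agent takes the object she wants, and in doing so vacates the one that the next agent wants.

This proves AMV's theorem. It also gives the bound $\gamma+2$ at no extra cost, because each agent only has to see as far as her own turn in the second pass. For every $\gamma\geq2$, we exhibit a problem in which this bound cannot be lowered.

Our argument builds on earlier ideas. Treating the cycles in their order of formation, and freeing an object by letting the agent with top priority take it and then leave it, come from AMV and from Atay, Mauleon and Vannetelbosch (2022b). Keeping the order of the agents from one stage to the next appears in Section 6.1 of AMV. What we add is the particular order. It makes the incentives immediate, and it reduces one of AMV's three stages to a single move.\footnote{The first pass resembles the chains of exclusion of Balbuzanov and Kotowski (2019), and the second is a vacancy chain, as in Blum, Roth and Rothblum (1997). We use no result from these papers.}

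Related work lets groups of agents move together. In that setting, Atay, Mauleon and Vannetelbosch (2022b) find that a horizon of three stabilizes the TTC matching in school choice. For housing markets, Kawasaki (2010) and Klaus, Klijn and Walzl (2010) relate farsighted stable sets to competitive allocations, and Herings and van Ravenswaaij (2025) ask how much foresight singles out the TTC allocation.

Sections \ref{S2}, \ref{S3} and \ref{S4} recall the model, the algorithm and the solution concept. Section \ref{S5} proves the theorem. Section \ref{S6} shows that the bound is tight in the worst case and compares the proof with the original one.

\section{Priority-based matching problems}\label{S2}

A problem $\langle I,S,P,F\rangle$ consists of
\begin{itemize}
\item[(\textbf{i})] a finite nonempty set $I$ of agents and a finite set $S$ of objects;
\item[(\textbf{ii})] for each agent $i$, a strict preference $P_i$ over $S\cup\{i\}$, where $i$ stands for being unassigned;
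\item[(\textbf{iii})] for each object $s$, a strict priority order $F_s$ over $I$.
\end{itemize}
Agent $i$ finds $s$ acceptable if $sP_i i$. A matching $\mu$ gives each agent $i$ a match $\mu(i)\in S\cup\{i\}$ and gives no object to two agents. Matches need not be acceptable. We say that $i$ \emph{holds} $s$ if $\mu(i)=s$, and that $s$ is \emph{vacant} if nobody holds it.

\section{The Top Trading Cycles algorithm}\label{S3}

The algorithm repeats the following step until no agent remains. Every remaining agent points to her favorite remaining acceptable object, or to herself if there is none. Every remaining object points to the remaining agent with the highest priority for it. At least one cycle forms, an agent who points to herself being a \emph{self-cycle}. Each agent in a cycle is matched to what she points to, and the agents and objects in cycles are removed. We write $\mu^T$ for the resulting matching and $\gamma\geq1$ for the largest number of agents in one cycle.

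List the cycles as $c_1,\ldots,c_N$ in their order of removal, breaking ties arbitrarily. Every agent and object outside $c_1,\ldots,c_{r-1}$ is still present when $c_r$ forms. Hence:
\begin{itemize}
\item[(\textbf{T1})] for each agent $i$ of $c_r$, the match $\mu^T(i)$ is the best among being unassigned and the objects outside $c_1,\ldots,c_{r-1}$;
\item[(\textbf{T2})] each object of $c_r$ points to the agent with the highest priority for it among the agents outside $c_1,\ldots,c_{r-1}$.
\end{itemize}
We need nothing else about the algorithm.

\section{Horizon-$k$ vNM Stable Set}\label{S4}

At a given matching, a \emph{move} of agent $i$ is one of the following.
\begin{itemize}
\item[(\textbf{i})] She \emph{releases} the object she holds and becomes unassigned.
\item[(\textbf{ii})] She \emph{takes} an object that is vacant or held by an agent with lower priority for it. Its former holder, if any, becomes unassigned, and her own former object, if any, becomes vacant.
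\end{itemize}
In this language, Definitions 1 and 2 of AMV read as follows, for an integer $k\geq1$.

\begin{adefinition}\label{D1}
A sequence of distinct matchings $\mu_0,\ldots,\mu_L$ with $L\geq1$ is a \emph{horizon-$k$ improving path} if, for each $l<L$, the matching $\mu_{l+1}$ results from $\mu_l$ by a move of an agent $i$ with $\mu_{\min\{l+k,L\}}(i)\,P_i\,\mu_l(i)$. We write $\phi_k(\mu)$ for the set of end matchings of such paths starting at $\mu$.
\end{adefinition}

\begin{adefinition}\label{D2}
A set $V$ of matchings is a \emph{horizon-$k$ vNM stable set} if it has two properties:
\begin{itemize}
\item[(\textbf{i})] internal stability (IS): $\phi_k(\mu)\cap V=\emptyset$ for all $\mu\in V$;
\item[(\textbf{ii})] external stability (ES): $\phi_k(\mu)\cap V\neq\emptyset$ for all $\mu\notin V$.
\end{itemize}
\end{adefinition}

\section{Main Result}\label{S5}

\begin{atheorem}\label{T1}
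In every problem $\langle I,S,P,F\rangle$, the set $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq\gamma+2$, and for all $k\geq1$ if $\gamma=1$. In particular, it is one for all $k\geq3\gamma-1$.
\end{atheorem}

The last assertion is Theorem 1 of AMV. It follows from the first because $3\gamma-1\geq\gamma+2$ when $\gamma\geq2$.

\begin{proof}
(IS) holds for any singleton. For (ES), fix $\mu\neq\mu^T$. Call a sequence $\mu=\mu_0,\ldots,\mu_L=\mu^T$, possibly with repetitions, a \emph{route} if each $\mu_{l+1}$ results from $\mu_l$ by a move of an agent $i$ such that
\begin{equation}\label{E1}
\mu^T(i)\,P_i\,\mu_l(i)\quad\text{and}\quad \mu_t(i)=\mu^T(i)\ \text{ whenever } l+k\leq t\leq L.
\end{equation}
It suffices to find a route. Indeed, if $\mu_a=\mu_b$ with $a<b$, then deleting $\mu_a,\ldots,\mu_{b-1}$ leaves a route, since terms that are now at least $k$ places apart were so before. A shortest route therefore has distinct terms, and by \eqref{E1} it is a horizon-$k$ improving path.

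We treat $c_1,\ldots,c_N$ in turn. While we treat $c_r$, only its agents move, and they take only its objects. So the agents of earlier cycles, who have already reached their TTC matches, keep them. They hold exactly the objects of the earlier cycles, and (T1) and (T2) then give, for each agent of $c_r$:
\begin{itemize}
\item[(a)] if she lacks her TTC match, she strictly prefers it to her current match;
\item[(b)] if an object of $c_r$ points to her, she holds it or can take it.
\end{itemize}

If all agents of $c_r$ have their TTC matches, there is nothing to do. Otherwise, let $i^1$ be one who does not. If she is the only agent of $c_r$, she reaches her TTC match in one move: a release if $c_r$ is a self-cycle, and the move in (b) if not. This move satisfies \eqref{E1} by (a).

Suppose now that $c_r$ has $q\geq2$ agents, so that $k\geq q+2$. Label it backwards from $i^1$: object $s^j$ points to agent $i^j$, and $\mu^T(i^j)=s^{j-1}$, for $j=1,\ldots,q$, where $s^0=s^q$. The agents move as follows.
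\begin{center}
\begin{tabular}{ll}
\hline
Turn & Move\\
\hline
$j$ \quad $(j=1,\ldots,q)$ & $i^j$ takes $s^j$ (skipped if she holds it)\\
$q+1$ & $i^q$ releases $s^q$\\
$q+1+j$ \quad $(j=1,\ldots,q)$ & $i^j$ takes $s^{j-1}$\\
\hline
\end{tabular}
\end{center}

\emph{The moves are feasible.} The first $q$ turns are feasible by (b), and after them each $i^j$ holds $s^j$. From turn $q+2$ on, the object taken was vacated at the preceding turn.

\emph{Every mover lacks her TTC match.} At turn $1$ this is the choice of $i^1$. At turns $2,\ldots,q+1$ the mover is some $i^j$ with $j\geq2$, and $s^{j-1}$ is held by $i^{j-1}$. At later turns the mover's TTC object is vacant. By (a), the first half of \eqref{E1} holds.

\emph{Every mover gets it in time.} All moves of $i^j$ lie within the $q+2\leq k$ turns $j,\ldots,q+1+j$. The last of these gives her $\mu^T(i^j)$, and nobody takes this object afterwards. So the second half of \eqref{E1} holds.

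Once $c_N$ has been treated we are at $\mu^T$, and we have a route.
\end{proof}

\begin{aexample}\label{Ex1}
Let $I=\{i_1,i_2,i_3,i_4\}$ and $S=\{s_1,s_2,s_3\}$. The tables give each agent's only acceptable object and the two highest priorities at each object.
\begin{center}
\begin{tabular}[t]{cccc}
\multicolumn{4}{c}{Agents}\\
\hline
$P_{i_1}$&$P_{i_2}$&$P_{i_3}$&$P_{i_4}$\\
\hline
$s_3$&$s_1$&$s_2$&$s_3$
\end{tabular}
\qquad
\begin{tabular}[t]{ccc}
\multicolumn{3}{c}{Objects}\\
\hline
$F_{s_1}$&$F_{s_2}$&$F_{s_3}$\\
\hline
$i_1$&$i_2$&$i_3$\\
$i_2$&$i_3$&$i_4$
\end{tabular}
\end{center}
\end{aexample}

In Example \ref{Ex1}, agents $i_1$, $i_2$ and $i_3$ trade in one cycle and $i_4$ ends up unassigned, so $\gamma=3$. From the matching $\mu_0$ below, the proof produces the following path. A dash means unassigned.
\begin{center}
\begin{tabular}{c|cccccccc}
 &$\mu_0$&$\mu_1$&$\mu_2$&$\mu_3$&$\mu_4$&$\mu_5$&$\mu_6$&$\mu_7=\mu^T$\\
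\hline
$i_1$&--&$s_1$&$s_1$&$s_1$&$s_1$&$s_3$&$s_3$&$s_3$\\
$i_2$&$s_1$&--&$s_2$&$s_2$&$s_2$&$s_2$&$s_1$&$s_1$\\
$i_3$&$s_2$&$s_2$&--&$s_3$&--&--&--&$s_2$\\
$i_4$&$s_3$&$s_3$&$s_3$&--&--&--&--&--
\end{tabular}
\end{center}
Agents $i_1$, $i_2$ and $i_3$ first move at $\mu_0$, $\mu_1$ and $\mu_2$. They have their TTC objects at $\mu_5$, $\mu_6$ and $\mu_7$, respectively. Thus each needs to look only $\gamma+2=5$ moves ahead.

\section{Discussion}\label{S6}

\subsection{Tightness of the bound on $k$}

Example \ref{Ex1} extends to cycles of any size $q\geq2$ and shows that the bound $\gamma+2$ is the best one that depends on $\gamma\geq2$ alone. This is a worst-case statement. It does not say that every problem needs such a horizon.

\begin{atheorem}\label{T2}
For every $q\geq2$, there is a problem with $\gamma=q$ in which $\mu^T$ belongs to no horizon-$k$ vNM stable set for any $k\leq q+1$.
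\end{atheorem}

\begin{proof}
Take agents $i_1,\ldots,i_{q+1}$ and objects $s_1,\ldots,s_q$. For $j=1,\ldots,q$, object $s_j$ ranks $i_j$ first and $i_{j+1}$ second, and it is the only acceptable object of $i_{j+1}$. The only acceptable object of $i_1$ is $s_q$. All other rankings are arbitrary. The first TTC cycle consists of $i_1,\ldots,i_q$ and all the objects, and $i_{q+1}$ then forms a self-cycle. So $\gamma=q$.

Let $k\leq q+1$, and let $\mu$ give $s_j$ to $i_{j+1}$ for every $j$, leaving $i_1$ unassigned. Suppose that a horizon-$k$ improving path starts at $\mu$. An agent who holds her favorite object never moves. Hence the first mover is $i_1$, and she must obtain $s_q$ within $k$ moves. Moreover, $i_{j+1}$ neither moves nor loses $s_j$ until $i_j$ takes $s_j$, because nobody else has higher priority for it. So before $i_1$ takes $s_q$, agent $i_q$ must take $s_q$. Before that, $i_{q-1}$ must take $s_{q-1}$, and so on down to $i_1$ taking $s_1$. These are $q$ moves. Nobody can displace $i_q$ from $s_q$, so she must leave it by a further move, and $i_1$ needs one more move to take it. Thus $k\geq q+2$, a contradiction.

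Therefore $\phi_k(\mu)=\emptyset$, and by (ES) every horizon-$k$ vNM stable set contains $\mu$. At $\mu^T$, agent $i_{q+1}$ can take $s_q$ from $i_1$. This move makes her better off and yields $\mu$. Hence $\mu\in\phi_k(\mu^T)$, and (IS) excludes $\mu^T$.
\end{proof}

\subsection{Comparison with the original proof}

For a cycle with $q\geq2$ agents, AMV use three stages and up to $3q-1$ moves. The agents take the objects that point to them, all but one release these objects, and all then take their TTC objects. The reverse order simplifies this in three ways.

First, AMV's first stage must find, before each move, an agent who holds neither her TTC object nor the object that points to her. Here one agent is chosen per cycle, and each turn supplies the incentive for the next. Second, the $q-1$ releases become a single one, because one vacancy travels around the whole cycle.\footnote{For $q=2$ the two constructions differ only in how the agents are ordered.} Third, no second construction is needed to improve the bound: the horizon $\gamma+2$ is read off the table of moves, and Theorem \ref{T1} covers both $3\gamma-1$ and $2\gamma+1$.

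Both constructions can revisit a matching, for instance when an unassigned agent takes a vacant object and releases it at once. Definition \ref{D1} forbids this. AMV do not discuss the point, and passing to a shortest route settles it.

\subsection{Conclusion}

In one-to-one problems with strict preferences and priorities, two passes around each cycle lead from any other matching to the TTC matching. A horizon of $\gamma+2$ always sustains these moves, and for each $\gamma\geq2$ some problem requires it. We have not revisited AMV's extensions to horizon-$L$ farsighted sets and to agents who own the objects, which rest on different definitions.

\section*{References}

\begin{description}

\item Abdulkadiro\u{g}lu, A., and T. S\"onmez (2003), ``School choice: A mechanism design approach'', \textit{American Economic Review} 93, 729--747.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022a), ``Limited farsightedness in priority-based matching'', arXiv:2212.07427.

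\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022b), ``School choice with farsighted students'', arXiv:2212.07108.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025), ``Limited farsightedness in priority-based matching'', \textit{Journal of Public Economic Theory} 27(4), e70044.

\item Balbuzanov, I., and M.H. Kotowski (2019), ``Endowments, exclusion, and exchange'', \textit{Econometrica} 87, 1663--1692.

\item Blum, Y., A.E. Roth, and U.G. Rothblum (1997), ``Vacancy chains and equilibration in senior-level labor markets'', \textit{Journal of Economic Theory} 76, 362--411.

\item Gale, D., and L.S. Shapley (1962), ``College admissions and the stability of marriage'', \textit{American Mathematical Monthly} 69, 9--15.

\item Herings, P.J.J., and C. van Ravenswaaij (2025), ``Limited farsightedness in the housing matching model'', CentER Discussion Paper 2025-014, Tilburg University.

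\item Kawasaki, R. (2010), ``Farsighted stability of the competitive allocations in an exchange economy with indivisible goods'', \textit{Mathematical Social Sciences} 59, 46--52.

\item Klaus, B., F. Klijn, and M. Walzl (2010), ``Farsighted house allocation'', \textit{Journal of Mathematical Economics} 46, 817--824.

\item Shapley, L.S., and H. Scarf (1974), ``On cores and indivisibility'', \textit{Journal of Mathematical Economics} 1, 23--37.

\end{description}

\end{document}
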